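# Gaussian Radial Basis ARX Models with Many Regressors: Near-Minimax Rates in Sample Size and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the accuracy of a Gaussian radial basis network estimator depends on the number $d$ of regressors fed to the network. The setting is the semiparametric nonlinear ARX model of Chen, Racine and Swanson (2001), in which every hidden unit has its own center and width and the output weights are bounded in $\ell_1$. We assume a bounded response, fixed lag orders, a bounded Lipschitz parametric part of fixed dimension, and β-mixing coefficients $O(j^{-\xi})$ with $\xi>2$. The nonparametric part is any limit of such networks. In the worst case over regressor distributions, the minimax root mean squared error for $d\ge2$ is $\min\{d^{1/6}n^{-1/3},\,n^{-1/4}\}$, up to a factor of order at most $(\log n)^{1/3}$. This factor is a constant when $d$ is bounded or $d\ge\sqrt n$. Least squares attains the upper bound with any number of hidden units that is at least $n^{1/3}$. So does least absolute deviations, under the usual condition on the error density. The main step is to show that the networks have worst-case $L_2$ metric entropy $\min\{\sqrt d/\epsilon,\,\epsilon^{-2}\}$, up to logarithmic factors.

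KEYWORDS: β-mixing; radial basis networks; many regressors; metric entropy; conditional mean and median regression; minimax rate.

## 1 Introduction

A common argument for artificial neural networks (ANNs) in forecasting is that they tolerate many regressors. For Gaussian radial basis networks, the argument rests on approximation rates of order $r^{-1/2}$ in the number $r$ of hidden units (e.g. Girosi (1994) and Kainen, Kůrková and Sanguineti (2009)), and on estimation rates of order $(n/\log n)^{-1/4}$ (e.g. Niyogi and Girosi (1996) and Krzyżak and Linder (1998)). Chen, Racine and Swanson (2001, henceforth CRS) use these networks in semiparametric nonlinear autoregressions with exogenous variables (NLARX). They give the faster rate $(n/\log n)^{-(d+3)/(4d+8)}$, where $d$ is the number of network inputs. Its exponent falls to $1/4$ as inputs are added.

Function space theory points in another direction. Meyer (1992) identifies the absolutely summable combinations of Gaussians of all widths with a Besov space of smoothness $d$; see Shao, Pieper and Tian (2026) for other activation functions. For fixed $d$ and a regular design one therefore expects the exponent $1/3$, as in Donoho and Johnstone (1998) for $d=1$. However, the norm equivalences and wavelet counts behind this reasoning involve unspecified or exponential functions of $d$. Neither approach tells a forecaster how much longer a sample must be if ten regressors are replaced by forty.

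We answer this question for the radial basis sieve of CRS. Under the assumptions of Section 2, and in the worst case over regressor distributions, the sample size needed for root mean squared error $\epsilon$ is
$$\min\{\sqrt d\,\epsilon^{-3},\ \epsilon^{-4}\},$$
up to logarithmic factors. Thus quadrupling the number of regressors roughly doubles the required sample, although each unit has $d+2$ parameters. The rate $n^{-1/4}$ takes over only when $d$ reaches about $\sqrt n$, and further regressors then cost nothing. The lag orders are held fixed, so $d$ grows through the number of exogenous series.

The difficulty is that the widths are free. Units with a common width lie in the unit ball of one reproducing kernel Hilbert space, and a spectral truncation then puts them within $k^{-1/2}$ of a $k$-dimensional subspace of $L_2$. That subspace depends on the width. We show that one subspace serves all widths at once, with a loss of at most $\sqrt{1+\log k}$ in order, whatever the dimension and the design.

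Section 2 gives the model and the estimator. Section 3 states the rates and relates them to earlier work, and Section 4 concludes. The proofs are in Appendix A.

## 2 Semiparametric radial basis NLARX models

### 2.1 The model

Let $Z_t=(Y_{t-1},\dots,Y_{t-p},X_t,\dots,X_{t-q+1})$, where $Y_t$ is a scalar and $X_t$ is a vector. Let $Z_{1,t}$ and $Z_{2,t}\in\mathbb R^d$ be subvectors of $Z_t$. We observe $(Y_t,Z_t)$, $t=1,\dots,n$, from
$$Y_t=\theta_0(Z_t)+e_t,\qquad \theta_0(Z_t)=\phi(Z_{1,t},b_0)+\eta_0(Z_{2,t}), \tag{1}$$
where $\phi$ is known and $b_0\in A\subset\mathbb R^{k_0}$. Fix $M\ge2$.

**Assumption A.1:** $|Y_t|\le M$. For all $b,b'\in A$ and all $z$ in the support of $Z_{1,t}$, we have $|b|\le M$, $|\phi(z,b)|\le M$ and $|\phi(z,b)-\phi(z,b')|\le M|b-b'|$.

**Assumption A.2:** The process $\{Y_t,X_t\}$ is strictly stationary, and its β-mixing coefficients obey $\beta(j)\le\beta_0j^{-\xi}$ with $\beta_0>0$ and $\xi>2$.

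**Assumption A.3:** $E[e_t|Z_t]=0$.

**Assumption A.3′:** $P[e_t\le0|Z_t]=1/2$, and on $[-1/M,1/M]$ the conditional law of $e_t$ has a density with values in $[1/M,M]$.

The response is also bounded in CRS, since their $Z_{2,t}$ contains $Y_{t-1}$ and has compact support. We need no density for the regressors. We also need no identification condition, because our object is the forecast function $\theta_0$.

### 2.2 Radial basis sieve estimation

Call $g_{\gamma,\sigma}(x)=\exp\{-|x-\gamma|^2/(2\sigma^2)\}$ a *unit*. For $\Delta>0$ and $c_1,c_2\in(0,\infty]$, let
$$D_r=\Big\{\alpha_0+\sum_{j=1}^r\alpha_jg_{\gamma_j,\sigma_j}:\ \sum_{j=0}^r|\alpha_j|\le\Delta,\ |\gamma_j|\le c_1,\ 0<\sigma_j\le c_2\Big\}.$$
Apart from the normalization of the Gaussian, this is sieve (5) of CRS. Put $D_\infty=\bigcup_rD_r$, and let $\bar D$ be its mean square closure under the law of $Z_{2,t}$.

We take $\bar D$ as the target class. CRS describe their target as a ball of the Sobolev space $W_1^1$, but their proof proceeds through membership in the closed convex hull of the signed units. The two differ, since $W_1^1$ contains unbounded functions when $d\ge2$.

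Let $\Theta_r=\{\phi(\cdot,b)+\eta:b\in A,\ \eta\in D_r\}$. The estimator $\hat\theta_n$ is any measurable element of $\Theta_r$ that minimizes $n^{-1}\sum_t\ell(Y_t-\theta(Z_t))$ to within $1/n$. Here $\ell(u)=u^2$ under Assumption A.3 and $\ell(u)=|u|$ under Assumption A.3′. We write $\|\theta\|^2=E\theta(Z_t)^2$ and $\|\theta\|_1=E|\theta(Z_t)|$.

## 3 Convergence rates

For integers $k\ge1$, define
$$\Lambda_k=\min\{\sqrt d,\ 1+\log k\},\qquad B_k=\{d\,\log(2d)\,\Lambda_k\}^{1/2}.$$
Thus $B_k$ equals $\sqrt d$ up to logarithmic factors.

### 3.1 Entropy and approximation

Let $\mathcal H$ be the set of finite sums $\sum_j\alpha_jg_{\gamma_j,\sigma_j}$ on $\mathbb R^d$ with $\sum_j|\alpha_j|\le1$ and arbitrary centers and widths. Let $\varepsilon_k(\mathcal H,\mu)$ be the infimum of the radii for which $2^k$ balls of $L_2(\mu)$ cover $\mathcal H$.

**Proposition 1.** (entropy): *There are absolute constants $c,C>0$ such that, for all $d,k\ge1$,*
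$$c\min\Big\{\frac{\sqrt d}{k},\frac1{\sqrt k}\Big\}\le\sup_\mu\varepsilon_k(\mathcal H,\mu)\le C\min\Big\{\frac{B_k}{k},\frac1{\sqrt k}\Big\},$$
*where the supremum is over all probability measures on $\mathbb R^d$.*

Previously, Ying and Zhou (2007) and Ying and Campbell (2010) bounded Rademacher averages for Gaussians with free widths, and the branch $k^{-1/2}$ is of their type. The new part is the branch $B_k/k$. Its closest relative is due to Phillips and Tai (2020), who compress a kernel density estimate with one common bandwidth to about $\sqrt d/\epsilon$ points. Our lower bounds use well separated clusters, as theirs does.

**Proposition 2.** (approximation): *Let $\mu$ be any probability measure on $\mathbb R^d$, let $f=\sum_j\alpha_jg_j$ be a finite sum of units with $\sum_j|\alpha_j|\le1$, and let $r\ge1$. There are weights $\tilde\alpha_j$, at most $r$ of them nonzero, with $\sum_j|\tilde\alpha_j|\le\sum_j|\alpha_j|$ and*
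$$\Big\|f-\sum_j\tilde\alpha_jg_j\Big\|_{L_2(\mu)}\le C\sqrt{\Lambda_r}\,/\,r,$$
*where $C$ is an absolute constant.*

CRS use the approximation rate $r^{-1/2-1/(d+1)}$. Hangelbroek and Ron (2010) obtain $r^{-1}$ for classes of smoothness $d$, with constants that depend on $d$ and without a constraint on the weights. Proposition 2 respects the constraints of the sieve, and it gives $C\sqrt{1+\log r}/r$ in every dimension.

### 3.2 Conditional mean and median regression

Let $\delta_n=\min\{(B_n/n)^{1/3},\,n^{-1/4}\}$.

**Proposition 3.** (upper bound): *Let Assumptions A.1, A.2 and either A.3 or A.3′ hold in model (1). For all $n,d\ge1$ and $1\le r\le\infty$,*
$$E\|\hat\theta_n-\theta_0\|\le C\Big(\inf_{\theta\in\Theta_r}\|\theta-\theta_0\|+\delta_n\Big).$$
*If also $\eta_0\in\bar D$ and $r\ge n^{1/3}$, then $E\|\hat\theta_n-\theta_0\|\le C\delta_n$. The constant depends only on $M,\Delta,k_0,p,q,\beta_0$ and $\xi$.*

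For $d\ge2$, the number of units that balances the bounds of CRS eventually exceeds $n^{1/3}$, so the result applies to their estimator. Their inflation study allows up to $d=10$ inputs, for which their exponent is $13/48$ and ours is $1/3$. There is no upper limit on $r$, so its choice need not depend on $d$.

Serial dependence affects only the constant. Deb and Mukherjee (2024) and Ziemann, Tu, Pappas and Matni (2024) give other conditions under which this happens.

### 3.3 A lower bound

**Proposition 4.** (lower bound): *Let $d\ge2$, $n\ge1$, $\phi=0$ and $Z_t=Z_{2,t}=(Y_{t-1},X_t)$. There are laws for independent i.i.d. sequences $\{X_t\}$ and $\{e_t\}$, and a finite set $\mathcal F\subset D_\infty$, with the following properties. For each $\eta_0\in\mathcal F$, model (1) has a stationary solution satisfying Assumptions A.1, A.2, A.3 and A.3′. Every estimator $\tilde\theta$ satisfies*
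$$\max_{\eta_0\in\mathcal F}E\|\tilde\theta-\theta_0\|_1\ge c\min\{d^{1/6}n^{-1/3},\,n^{-1/4}\},$$
*where $c>0$ depends only on $\Delta,c_1,c_2,\beta_0$ and $\xi$.*

Since $\|\cdot\|_1\le\|\cdot\|$, Propositions 3 and 4 bracket the minimax risk in both metrics. Up to constants, the ratio of the bounds is at most $\{\Lambda_n\log(2d)\}^{1/6}$ when $d\le\sqrt n$, and is one when $d\ge\sqrt n$. It is therefore bounded for bounded $d$, and is always $O((1+\log n)^{1/3})$.

### 3.4 Comparison with other sieve estimators

CRS give the same rate for sigmoid and radial basis networks. The two classes differ sharply when sigmoid slopes are unrestricted. The sigmoid class then has Heaviside networks as limits, and Siegel and Xu (2024) show that their entropy numbers on a ball have order $k^{-1/2-1/(2d)}$. Hence no bound of the form $C(d)/k$ holds for that class when $d\ge2$.

Series estimators attain $n^{-m/(2m+d)}$ for functions with $m$ derivatives, so the exponent $1/3$ corresponds to $m=d$. This agrees with Meyer's characterization: the target class becomes smoother as $d$ grows. Smoothness accounts for the exponent, while Proposition 1 determines the factor in front of it.

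## 4 Conclusions

For targets in the closure of the Gaussian radial basis sieve, and under Assumptions A.1, A.2 and A.3 or A.3′, the worst-case cost of $d$ regressors is a factor of about $d^{1/6}$ in root mean squared error. This cost stops growing near $d=\sqrt n$.

We have not closed the logarithmic gap for intermediate $d$. Our constants depend on the lag orders, so the cost of a growing number of lags remains open. Finally, the results concern a near-global minimizer of the sample criterion and do not address its computation.

## References

Carl, B. (1985). Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, **35**, 79–118.

Carl, B., I. Kyrezi and A. Pajor (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, **60**, 871–896.

Chen, X., J. Racine and N.R. Swanson (2001). Semiparametric ARX neural network models with an application to forecasting inflation. *IEEE Trans. Neural Networks*, **12**, 674–683.

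Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Donoho, D.L. and I.M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Girosi, F. (1994). Regularization theory, radial basis functions and networks. In *From Statistics to Neural Networks*. Springer.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, **46**, 193–204.

Hangelbroek, T. and A. Ron (2010). Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.*, **259**, 203–219.

Kainen, P.C., V. Kůrková and M. Sanguineti (2009). Complexity of Gaussian-radial-basis networks approximating smooth functions. *J. Complexity*, **25**, 63–74.

Krzyżak, A. and T. Linder (1998). Radial basis function networks and complexity regularization in function learning. *IEEE Trans. Neural Networks*, **9**, 247–256.

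Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Springer.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.

Niyogi, P. and F. Girosi (1996). On the relationship between generalization error, hypothesis complexity, and sample complexity for radial basis functions. *Neural Computation*, **8**, 819–842.

Phillips, J.M. and W.M. Tai (2020). Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, **63**, 867–887.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.

Shao, Z., K. Pieper and X. Tian (2026). Sparse RBF networks for PDEs and nonlocal equations: function space theory, operator calculus, and training algorithms. arXiv:2601.17562.

Siegel, J.W. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.*, **24**, 481–537.

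Spector, D. and C.B. Stockdale (2026). The weak-type (1,1) bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$. arXiv:2609.05377.

Stein, E.M. and J.-O. Strömberg (1983). Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Ark. Mat.*, **21**, 259–269.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yeadon, F.J. (1977). Ergodic theorems for semifinite von Neumann algebras I. *J. London Math. Soc.*, **16**, 326–332.

Ying, Y. and C. Campbell (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, **22**, 2858–2886.

Ying, Y. and D.-X. Zhou (2007). Learnability of Gaussians with flexible variances. *J. Mach. Learn. Res.*, **8**, 249–276.

Ziemann, I., S. Tu, G.J. Pappas and N. Matni (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

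## A Proofs

We use the standard Gaussian inequalities in Ledoux and Talagrand (1991), and the Varshamov–Gilbert and Assouad lemmas in Tsybakov (2009). The closed absolutely convex hull is denoted $\operatorname{aco}$, and the $\zeta_i$ are independent standard normal variables. Constants are absolute until the end of the proof of Proposition 2.

In Lemmas A.1–A.3, $\mu$ has finitely many atoms $x_1,\dots,x_N$, with masses $a_i^2$. We identify $f\in L_2(\mu)$ with $(a_if(x_i))_i\in\mathbb R^N$. Let $p_s$ be the $N(0,2sI_d)$ density. For $v\in\mathbb R^N$ put
$$F_v(s)=\sum_{i,j}v_iv_ja_ia_je^{-s|x_i-x_j|^2}=\int\Big|\sum_iv_ia_ie^{\mathrm iw'x_i}\Big|^2p_s(w)\,dw .$$
With $s=1/(2\sigma^2)$ we have $g_{\gamma,\sigma}(x)=\int e^{\mathrm iw'(x-\gamma)}p_s(w)dw$. The Cauchy–Schwarz inequality gives
$$\langle v,g_{\gamma,\sigma}\rangle^2\le F_v(s). \tag{2}$$

**Lemma A.1.** *For each $k\ge1$, all units lie within $C\sqrt{\Lambda_k/k}$ of a single subspace of dimension at most $k$.*

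Inequality (3) below is essentially a case of Yeadon's (1977) noncommutative maximal inequality. We prove it by a matrix version of the obstacle problem used for functions by Spector and Stockdale (2026). The comparison with time averages follows the approach of Stein and Strömberg (1983).

*Proof.* Let $\lambda=1/k$, $\epsilon>0$ and $L_{ij}=|x_i-x_j|^2+\epsilon$. Write $\circ$ for the entrywise product. Let $U$ minimize the coercive convex function
$$\tfrac12\sum_{i,j}L_{ij}U_{ij}^2-a'Ua+\lambda\operatorname{tr}U$$
over positive semidefinite matrices. Put $S=aa'-L\circ U$. The optimality conditions are $S\preceq\lambda I$ and $(\lambda I-S)U=0$. Thus $S$ equals $\lambda I$ on the range $V$ of $U$.

If $v\perp V$, then $Uv=0$, and Schur's product theorem gives
$$v'(L\circ U)v=-2\sum_{i,j}v_iv_jU_{ij}\,x_i'x_j\le0 .$$
Hence $v'Sv\ge0$ on $V^\perp$. It follows that $\lambda\dim V\le\operatorname{tr}S=1-\epsilon\operatorname{tr}U\le1$, so $\dim V\le k$.

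For $s>0$, the matrix $R_{ij}=(1+sL_{ij})^{-1}=\int_0^\infty e^{-u}e^{-suL_{ij}}du$ is positive semidefinite with diagonal at most one. Therefore
$$R\circ aa'=R\circ S+(U-R\circ U)/s\preceq\lambda I+U/s .$$
Compress this inequality to $V^\perp$, and let $\epsilon\to0$ along a sequence for which the projections onto $V$ converge. The limiting subspace, still called $V$, has dimension at most $k$, and
$$\int_0^\infty e^{-u}F_v(su)\,du\le\lambda\qquad\text{for all } s>0 \text{ and all } v\perp V \text{ with } |v|=1. \tag{3}$$
By (2), it suffices to deduce that $F_v(s)\le C\Lambda_k\lambda$. We prove the two bounds in turn.

First, fix $w$ and put $y=|w|^2/(2ds)$. If $(y-1)(u-1)\ge0$ and $|u-1|\le1/(2\sqrt d)$, then
$$\log\frac{p_{su}(w)}{p_s(w)}=\frac d2\Big\{y\Big(1-\frac1u\Big)-\log u\Big\}\ge-\frac{d(u-1)^2}{2u}\ge-\frac14 .$$
So $p_s\le C\sqrt d\int_0^2p_{su}\,du$ pointwise, and (3) gives $F_v(s)\le C\sqrt d\,\lambda$.

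Second, $F_v$ is entire, and $|F_v(z)|\le(\sum_i|v_ia_i|)^2\le1$ when $\operatorname{Re}z\ge0$. The same holds for $\bar F(z)=\int_0^1F_v(zu)du$. By (3), $0\le\bar F\le e\lambda$ on the positive axis. The three-lines theorem in the variable $\log z$ gives
$$|\bar F(z)|\le e\lambda^{1-2|\arg z|/\pi}\qquad(\operatorname{Re}z>0).$$
Put $l=1+\log k$. On the circle $|z-s|=s/(2l)$ we have $|\arg z|\le\pi/(4l)$, so $|\bar F(z)|\le e^{3/2}\lambda$. Cauchy's estimate yields $F_v(s)=\bar F(s)+s\bar F'(s)\le Cl\lambda$. □

**Lemma A.2.** $E\sup_{f\in\mathcal H}|\langle\zeta,f\rangle|\le C$.

*Proof.* As in Ying and Campbell (2010), we reduce to a quadratic chaos. By (2), it suffices to bound $E\sup_sF_\zeta(s)$. The diagonal terms do not depend on $s$ and have total mean one.

Let $T_s$ be the off-diagonal part, and let $m(s)=\sum_{i<j}a_i^2a_j^2e^{-s|x_i-x_j|^2}$. This function decreases from at most $1/2$ to zero. Orthogonality gives $E(T_s-T_u)^2\le4|m(s)-m(u)|$. Hypercontractivity then gives $E(T_s-T_u)^4\le C|m(s)-m(u)|^2$. Since $T_\infty=0$, Kolmogorov's chaining bound in the time scale $m$ gives $E\sup_s|T_s|\le C$. □

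**Lemma A.3.** *There are a family $\mathcal S$ of functions and a number $K\ge2$ with $\log K\le Cd\log(2d)$ such that:*

*(i) $\mathcal H\subset8\operatorname{aco}\mathcal S$.*

*(ii) For each $k\ge1$ there is $\mathcal S_k\subset\mathcal S$ with $|\mathcal S_k|\le Kk$ such that every member of $\mathcal S$ is within $6k^{-1/2}$ of $ch$, for some $c\in[0,1]$ and $h\in\mathcal S_k$.*

*(iii) For each $k\ge1$, $\mathcal S$ lies within $C\sqrt{\Lambda_k/k}$ of a subspace of dimension at most $2k$.*

*Proof. Step 1: a grid of units.* Let $\mathcal G$ be the aco of the units with $\sigma\in\{2^{j/d}:j\in\mathbb Z\}$. Let $\mathcal D$ consist of the units with these widths and with $\gamma\in\frac{\sigma}{4d}\mathbb Z^d$. For $\tau<\sigma$,
$$g_{\gamma,\sigma}=(\sigma/\tau)^d\int g_{y,\tau}\;N(\gamma,(\sigma^2-\tau^2)I_d)(dy).$$
This gives $\mathcal H\subset2\mathcal G$.

Now take $\sigma$ on the grid, $\tau=2^{-1/d}\sigma$, and the lattice point $\gamma'$ nearest to $\gamma$. Then $|\gamma-\gamma'|\le\sigma/(8\sqrt d)$ and $\sigma^2-\tau^2\ge3\sigma^2/(4d)$. The two mixing densities are at $L_1$ distance at most $|\gamma-\gamma'|/\sqrt{\sigma^2-\tau^2}\le1/4$. Hence $g_{\gamma,\sigma}-g_{\gamma',\sigma}\in\frac12\mathcal G$. Iterating $\mathcal G\subset\operatorname{aco}\mathcal D+\frac12\mathcal G$ gives $\mathcal H\subset4\operatorname{aco}\mathcal D$.

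*Step 2: cutting units into pieces.* We use the usual $3^d$ shifted dyadic systems
$$\{2^j([0,1)^d+m+(-1)^j\omega):j\in\mathbb Z,\ m\in\mathbb Z^d\},\qquad\omega\in\{0,\tfrac13,\tfrac23\}^d .$$
Let $R=C_0d$, where $C_0$ is a large constant fixed in Step 4. For $g=g_{\gamma,\sigma}\in\mathcal D$, let $l$ be the power of two in $[R\sigma,2R\sigma)$. Choose a system, and a cube $Q$ of side $l$ in it, such that $\gamma$ lies in the middle third of $Q$ in every coordinate. For $m\in\mathbb Z^d$ define the *piece*
$$\varphi_{g,m}=\vartheta_m^{-1}\,g\,1_{Q+lm},\qquad\vartheta_m=\exp(-R^2|m|^2/72).$$

The cube $Q+lm$ is at distance at least $l|m|/3$ from $\gamma$. On it, $g\le\vartheta_m^4$ and $|\nabla g|\le\sqrt g/\sigma\le\vartheta_m^2/\sigma$. So the piece takes values in $[0,1]$. Its oscillation on a descendant $i$ generations below its cube is at most $2^{-i}L_m$, where $L_m=2R\sqrt d\,\vartheta_m$.

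For given $m$, each cube carries at most $\kappa=d(8dR+1)^d$ pieces, since $d$ grid widths share the same $l$. For large $C_0$ we also have
$$\vartheta:=\sum_{m\ne0}\vartheta_m\le6d\,e^{-R^2/72}\le1,\qquad \sum_mL_m^2\le8R^2d.$$

*Step 3: counting.* Fix $\lambda\in(0,1]$ and one system. For each cube $Q$ choose a child $Q^+$ of largest mass, and put $\nu(Q)=\mu(Q\setminus Q^+)$.

At most $2^d/t$ cubes have $\nu(Q)>t$. Indeed, each such cube has two children of mass above $2^{-d}t$. Take finitely many such cubes together with these children, ordered by inclusion. This forest has more leaves than branching nodes, and its leaves are disjoint.

For a piece $\varphi=\varphi_{g,m}$ with cube $Q_0$, put $Q_{i+1}=Q_i^+$. If $\mu(Q_0)>0$, these cubes contain a common atom $z$, and we set $c(\varphi)=\varphi(z)$. Otherwise set $c(\varphi)=0$. Then
$$\|\varphi-c(\varphi)1_{Q_0}\|^2\le L_m^2\sum_{i\ge0}4^{-i}\nu(Q_i).$$
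Call $\varphi$ *exceptional* if $L_m^2\nu(Q_i)>2^i\lambda$ for some $i$. Since $Q_i$ and $i$ determine $Q_0$, the number of exceptional pieces is at most
$$\kappa\sum_m\sum_{i\ge0}2^{d-i}L_m^2/\lambda\le2^{d+4}\kappa R^2d/\lambda .$$
Every other piece is within $\sqrt{2\lambda}$ of $c(\varphi)1_{Q_0}$.

Order the atoms so that each cube contains a consecutive run, and lay their masses end to end on $[0,1)$. The cubes become intervals that are nested or disjoint. Round all endpoints down to multiples of $\lambda$. The rounded intervals are still nested or disjoint, so there are at most $3/\lambda$ of them, including the empty one. Two cubes with the same rounded interval differ by mass at most $2\lambda$.

Group the non-exceptional pieces by rounded interval. In each group choose $h$ with $c(h)$ within $\sqrt\lambda$ of the supremum over the group. Every member of the group is then within $6\sqrt\lambda$ of $ch$ for some $c\in[0,1]$.

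Keep these representatives and all exceptional pieces, for every system. The family $\mathcal P$ of all pieces thus has at most $K_0/\lambda$ representatives at accuracy $6\sqrt\lambda$, where $K_0=20\cdot6^d\kappa R^2d$. The argument applies equally to any subfamily of $\mathcal P$.

*Step 4: conclusion.* Since $\log K_0\le Cd\log(2dR)$ and $R=C_0d$, we can fix $C_0$ so that $\vartheta\le1/K_0$ for every $d$. Let
$$\mathcal S=\{\varphi_{g,0}:g\in\mathcal D\}\cup K_0^{-1}\mathcal P,\qquad K=2K_0 .$$
For $g\in\mathcal D$,
$$g-\varphi_{g,0}=\sum_{m\ne0}\vartheta_m\varphi_{g,m}\in K_0^{-1}\operatorname{aco}\mathcal P. \tag{4}$$
With Step 1, this proves (i). Step 3, applied with $\lambda=1/k$ to each part of $\mathcal S$, proves (ii).

For (iii), take the span of the representatives of $\mathcal P$ for $\lambda=K_0/k$, or the zero subspace if $k<K_0$. Its dimension is at most $k$, and $K_0^{-1}\operatorname{aco}\mathcal P$ lies within $6k^{-1/2}$ of it. Add the subspace of Lemma A.1 and use (4). □

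**Proof of Proposition 1:** A finite separated set remains separated under a suitable empirical measure. For the upper bound we may therefore take $\mu$ finitely supported, at the cost of a factor two. Lemma A.2 and Sudakov's inequality give $\varepsilon_k(\mathcal H,\mu)\le Ck^{-1/2}$.

For the other bound we chain as in Carl, Kyrezi and Pajor (1999). We use Maurey's inequality in the form of Carl (1985): if $T$ consists of $N$ vectors of norm at most $\rho$ in a Hilbert space, then
$$\varepsilon_k(\operatorname{aco}T)\le C\rho\{\log(2+N/k)/k\}^{1/2}\qquad(k\ge1). \tag{5}$$

Let $k$ be a power of two, and let $\Pi$ project onto the orthogonal complement of the subspace in Lemma A.3(iii). Approximate each $h\in\mathcal S_{2^{i+1}k}$ from $\mathcal S_{2^ik}$ as in Lemma A.3(ii), and let $T_i$ be the set of residuals. It has at most $2^{i+1}Kk$ members, each of norm at most $6(2^ik)^{-1/2}$. All multipliers lie in $[0,1]$, so telescoping gives
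$$\mathcal H\subset8\Big(\operatorname{aco}\mathcal S_k+\sum_{i\ge0}\operatorname{aco}T_i\Big).$$

By (5) and Lemma A.3(iii), $\varepsilon_k(\Pi\operatorname{aco}\mathcal S_k)\le C\sqrt{\Lambda_k\log K}/k$. With $k_i=\lfloor k/(i+1)^2\rfloor$, we also have
$$\varepsilon_{k_i}(\Pi\operatorname{aco}T_i)\le C2^{-i/2}(i+1)\sqrt{\log K+i+1}\,/\,k .$$
When $k_i=0$, this follows from the norm bound alone. Since $\sum_ik_i\le2k$, the set $\Pi\mathcal H$ is covered by $2^{3k}$ balls of radius $\rho_k=C_1B_k/k$. We take $C_1$ large enough that $\rho_1\ge1$.

Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal H$. The set $(I-\Pi)\mathcal H$ has dimension at most $2k$, so it is covered by $9^{2k}\mathcal N(4\rho_k)$ balls of radius $\rho_k$. As $2\rho_{k/2}\le4\rho_k$, we obtain
$$\mathcal N(2\rho_k)\le2^{3k}9^{2k}\mathcal N(2\rho_{k/2}),\qquad \mathcal N(2\rho_1)=1 .$$
Hence $\log \mathcal N(2\rho_k)\le Ck$ for all powers of two. By monotonicity, $\varepsilon_k(\mathcal H,\mu)\le CB_k/k$ for all $k$.

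For the lower bound, put $s=\min(d,k)$ and $m=\lceil16k/s\rceil$. Let $u_1,\dots,u_s$ be coordinate vectors, and let $\mu$ be uniform on the points $y_j+u_i$, where $y_1,\dots,y_m\in\mathbb R^d$ are far apart. For $\omega\in\{\pm1\}^{m\times s}$, let $f_\omega$ be the average of the $m$ units of width one centered at $y_j+s^{-1/2}\sum_i\omega_{ji}u_i$. As the $y_j$ move apart,
$$f_\omega(y_j+u_i)\to m^{-1}\exp(-1+\omega_{ji}/\sqrt s).$$
The Varshamov–Gilbert lemma gives at least $2^{ms/8}>2^k$ arrays at mutual Hamming distance at least $ms/8$. The corresponding networks are at mutual distance at least $c/(m\sqrt s)\ge c'\sqrt s/k$. □

**Proof of Proposition 2:** By Carathéodory's theorem, some finitely supported probability measure gives the units $g_j$ the same Gram matrix as $\mu$. So Lemma A.1 applies. If $r<16$, the zero network suffices. Otherwise we remove units by the partial coloring device of discrepancy theory.

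Suppose $N>r$ weights are nonzero. Let $J$ index the $\lceil N/2\rceil$ smallest in absolute value, so that $|\alpha_j|\le2/N$ on $J$. Put $k=\lfloor N/16\rfloor$, and let $\Pi$ project onto the orthogonal complement of the subspace in Lemma A.1. For $\chi\in\mathbb R^J$ put $T\chi=\sum_{j\in J}\chi_j\alpha_jg_j$.

The squared Hilbert–Schmidt norm of $\Pi T$ is at most $C\Lambda_N/N^2$. On the orthogonal complement of its first $k$ right singular vectors, its squared operator norm is therefore at most $C\Lambda_N/N^3$. Intersect this complement with the conditions $(I-\Pi)T\chi=0$ and $\sum_j\chi_j|\alpha_j|=0$. The resulting subspace has dimension at least $N/2-2k-1\ge N/4$.

A vertex $\chi$ of its intersection with $[-1,1]^J$ has at least $N/4$ coordinates equal to $\pm1$. After replacing $\chi$ by $-\chi$ if needed, at least $N/8$ of them equal $-1$. Replace $\alpha_j$ by $(1+\chi_j)\alpha_j$ for $j\in J$. This preserves $\sum_j|\alpha_j|$ and leaves at most $7N/8$ nonzero weights. It moves the network by at most $C\sqrt{\Lambda_N}/N\le C\sqrt{\Lambda_r/(rN)}$. Repeat until at most $r$ weights remain, and sum the geometric series. □

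From here on, constants may depend on the quantities listed in the proposition being proved. Write $W_t=(Y_t,Z_t)$. For fixed $\theta_*\in\Theta_r$, put $h_\theta(W_t)=\ell(Y_t-\theta(Z_t))-\ell(Y_t-\theta_*(Z_t))$.

**Lemma A.4.** *Under Assumptions A.1 and A.2, for every $\delta\ge\delta_n$,*
$$E\sup_{\theta\in\Theta_r,\ \|\theta-\theta_*\|\le\delta}\Big|\frac1n\sum_{t=1}^n\{h_\theta(W_t)-Eh_\theta(W_t)\}\Big|\le C\delta_n^{3/2}\delta^{1/2}.$$

*Proof.* All suprema below are over the set in the statement.

*Step 1: fixed points.* For a probability measure with at most $n$ atoms, the logarithm of the $\epsilon$-covering number of $\mathcal H$ is at most $CB_n/\epsilon$. Proposition 1 gives this down to $\epsilon$ of order $B_n/n$, and the volume bound in dimension $n$ gives it for smaller $\epsilon$. The parameters $b$ and $\alpha_0$ add at most $C\log(C/\epsilon)$.

Take $N\le n$ points $z_i$ with $\sup_\theta\sum_i(\theta-\theta_*)^2(z_i)\le V$. Dudley's inequality and Lemma A.2 give
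$$E\sup_\theta\Big|\sum_{i\le N}\zeta_i(\theta-\theta_*)(z_i)\Big|\le C\min\{B_n^{1/2}(NV)^{1/4},\ N^{1/2}\}. \tag{6}$$

*Step 2: coupling.* We use Goldstein's (1979) theorem; see Rio (2017, Theorem 5.1). It provides a copy $\{W_t^*\}$ of $\{W_t\}$ that is independent of $\{W_t\}_{t\le0}$. For all $i\ge1$, the probability that $W_t\ne W_t^*$ for some $t\ge i$ is the $i$-th β-mixing coefficient of $\{W_t\}$. As $p$ and $q$ are fixed, this is at most $Ci^{-\xi}$. We may assume $2<\xi<3$.

Let $W^{(j)}$ be a sample of length $n$ made of independent consecutive blocks of length $2^j$, each distributed as a stretch of $\{W_t\}$. The last block may be shorter. Thus $W^{(0)}$ is i.i.d., and $W^{(j)}$ has the law of the data once $2^j\ge n$.

Let $\psi_\theta$ denote either $h_\theta$ or $(\theta-\theta_*)^2$. In both cases $\psi_{\theta_*}=0$, and $|\psi_\theta-\psi_{\theta'}|\le C|\theta-\theta'|$ pointwise. Let $z$ be the maximum, over $j$ and both choices of $\psi$, of
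$$E\sup_\theta\Big|\frac1n\sum_t\{\psi_\theta(W_t^{(j)})-E\psi_\theta\}\Big|.$$
This is finite. For every $j$ we have $E\sup_\theta\sum_t(\theta-\theta_*)^2(Z_t^{(j)})\le n(\delta^2+z)$.

Construct $W^{(j)}$ from $W^{(j+1)}$ by replacing the second half of each block with its coupled copy, independently across blocks. At most $n2^{-j}$ blocks are affected. In block $l$, let $\tau_l\le2^j$ be the last position within the second half at which the samples differ, with $\tau_l=0$ if there is none. Let $\Gamma_l(\theta)$ be the change in the sum of $\psi_\theta$ over that block. The processes $\Gamma_l$ are independent and centered, so symmetrization gives
$$E\sup_\theta\Big|\sum_l\Gamma_l(\theta)\Big|\le CE\sup_\theta\Big|\sum_l\zeta_l\Gamma_l(\theta)\Big| .$$

*Step 3: summation.* Split the last sum according to $L\le\tau_l<2L$, for $L=1,2,4,\dots,2^j$. For one such class, collect the regressors at the first $\tau_l$ positions of each second half, from both samples. Their number $N\le n$ and their squared radius $V$ satisfy
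$$EN\le Cn2^{-j}L^{1-\xi},\qquad EV\le2n(\delta^2+z).$$
By the Cauchy–Schwarz inequality, $\sum_l\{\Gamma_l(\theta)-\Gamma_l(\theta')\}^2$ over this class is at most $CL$ times the sum of $(\theta-\theta')^2$ over the collected points.

Condition on the samples and apply the Sudakov–Fernique inequality and (6). Then take expectations, using $E(NV)^{1/4}\le(EN\,EV)^{1/4}$. The class contributes at most
$$C\sqrt n\,\min\Big\{B_n^{1/2}(\delta^2+z)^{1/4}(L^{3-\xi}2^{-j})^{1/4},\ (L^{2-\xi}2^{-j})^{1/2}\Big\}.$$
Since $\xi>2$, both terms are summable over $j\ge0$ and dyadic $L\le2^j$. The i.i.d. sample $W^{(0)}$ is handled by the same symmetrization and comparison, with $N=n$ and $L=1$. Therefore
$$z\le C\min\{(B_n/n)^{1/2}(\delta^2+z)^{1/4},\ n^{-1/2}\}.$$

If $\delta_n=n^{-1/4}$, then $z\le C\delta_n^2$. Otherwise $z\le C\delta_n^{3/2}(\delta^2+z)^{1/4}$. This gives the claim when $z\le\delta^2$, and gives $z\le C\delta_n^2$ when $z>\delta^2$. As $\delta\ge\delta_n$, the claim holds in every case. □

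**Proof of Proposition 3:** The excess risk $E\{\ell(Y_t-\theta(Z_t))-\ell(e_t)\}$ lies between $c\|\theta-\theta_0\|^2$ and $C\|\theta-\theta_0\|^2$. For least squares it equals $\|\theta-\theta_0\|^2$. For absolute deviations, the bounds follow from Assumption A.3′, the boundedness of $\theta-\theta_0$, and
$$E[\,|e_t-u|-|e_t|\mid Z_t]=2\int_0^u\{P(e_t\le w|Z_t)-\tfrac12\}\,dw .$$

Let $a=\inf_{\Theta_r}\|\theta-\theta_0\|+\delta_n$, and choose $\theta_*\in\Theta_r$ with $\|\theta_*-\theta_0\|\le a$. Suppose $x<\|\hat\theta_n-\theta_*\|\le2x$, where $x\ge C_2a$ and $C_2$ is large. At $\theta=\hat\theta_n$, the population mean of $h_\theta$ is at least $c(x-a)^2-Ca^2$. Its sample mean is at most $1/n\le Ca^2$. The two differ by at least $cx^2/2$.

By Lemma A.4 and Markov's inequality, this event has probability at most $C(a/x)^{3/2}$. Summing over $x=2^iC_2a$, $i\ge0$, gives $E\|\hat\theta_n-\theta_*\|\le Ca$. This proves the first claim.

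If $\eta_0\in\bar D$ and $r\ge n^{1/3}$, apply Proposition 2 with $\lceil n^{1/3}\rceil$ units to networks approaching $\eta_0$, keeping their intercepts. This gives $\inf_{\Theta_r}\|\theta-\theta_0\|\le C\Lambda_n^{1/2}n^{-1/3}$. The right side is at most $C\delta_n$, because $\Lambda_n^3\le d\Lambda_n\le CB_n^2$ and $\Lambda_n\le1+\log n$. □

**Proof of Proposition 4:** Put
$$s=\min\{d-1,\lfloor\sqrt n\rfloor\},\qquad m=\lceil(n/s^2)^{1/3}\rceil,\qquad\sigma=\frac{\min\{1,c_1,c_2\}}{10m},\qquad y_j=4j\sigma .$$
Let $X_t$ be uniform on $\{\sigma u_1,\dots,\sigma u_s\}$, where the $u_i$ are coordinate vectors of $\mathbb R^{d-1}$. Let $e_t$ have density $f(w)=\cos^2(\pi w/2)$ on $[-1,1]$.

Fix a small $\Delta_0\le\min\{\Delta,1/4\}$. For $\omega\in\{\pm1\}^{m\times s}$, let $\eta_\omega$ be $\Delta_0$ times the average of the $m$ units of width $\sigma$ centered at $(y_j,\ \sigma s^{-1/2}\sum_i\omega_{ji}u_i)$. These networks form the set $\mathcal F\subset D_m$. With $\psi_j(y)=\exp\{-(y-y_j)^2/(2\sigma^2)\}$,
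$$(\eta_\omega-\eta_{\omega'})(y,\sigma u_i)=a\sum_j(\omega_{ji}-\omega'_{ji})\psi_j(y),\qquad a=\frac{\Delta_0\sinh(s^{-1/2})}{e\,m}. \tag{7}$$

*The assumptions hold.* We have $0\le\eta_\omega\le\Delta_0$. Every transition law of the Markov chain $(Y_t,X_t)$ is therefore within $C\Delta_0$ of the law of $(e_t,X_t)$ in total variation. So the chain has a unique stationary law, and $\beta(j)\le(2C\Delta_0)^j\le\beta_0j^{-\xi}$ for small $\Delta_0$. Assumptions A.1, A.3 and A.3′ hold because $M\ge2$ and $f$ is symmetric.

The stationary density of $Y_t$ is a mixture of shifts of $f$ by amounts in $[0,1/4]$. It is at most one everywhere and at least $1/2$ on $[0,1/2]$.

*Separation.* The intervals $I_j=[y_j-\sigma,y_j+\sigma]$ are disjoint subsets of $[0,1/2]$. On $I_j$ we have $\psi_j\ge0.6$ and $\sum_{l\ne j}\psi_l\le0.03$. By (7), $|\eta_\omega-\eta_{\omega'}|\ge a$ on $I_j\times\{\sigma u_i\}$ whenever $\omega_{ji}\ne\omega'_{ji}$.

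Given $\tilde\theta$, let $\eta_{\tilde\omega}$ be the member of $\mathcal F$ nearest to it in $L_1$, under the product of Lebesgue measure on $[0,1/2]$ and the law of $X_t$. Since $X_t$ is independent of $Y_{t-1}$, the triangle inequality gives
$$\|\tilde\theta-\eta_\omega\|_1\ge\frac{a\sigma}{2s}\,\#\{(j,i):\tilde\omega_{ji}\ne\omega_{ji}\}. \tag{8}$$

*Indistinguishability.* Let $\omega$ and $\omega'$ differ in one entry. Let $1-h(y)$ be the Hellinger affinity of their transition laws from $Y_{t-1}=y$. Since $\sqrt f$ has a square integrable derivative, $h(y)\le CE(\eta_\omega-\eta_{\omega'})^2(y,X_t)$. By (7),
$$\int h(y)\,dy\le Ca^2\sigma/s\le C\Delta_0^2/(m^3s^2)\le C\Delta_0^2/n .$$

The affinity of the two sample laws is the total mass of the geometric mean of their densities. Integrate this forward in time. The mass at time zero is at least $1-C\Delta_0$. At each time, the resulting sub-probability law of $Y_t$ has density at most one, because $f\le1$. Each step therefore loses mass at most $\int h$. The final affinity is at least $1-C\Delta_0-C\Delta_0^2\ge1/2$ for small $\Delta_0$.

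By Assouad's lemma, the expected count in (8) is at least $ms/16$ for some $\omega$. For that $\omega$,
$$E\|\tilde\theta-\eta_\omega\|_1\ge a\sigma m/32\ge c\,s^{1/6}n^{-1/3}\ge c'\min\{d^{1/6}n^{-1/3},\,n^{-1/4}\}.\qquad\square$$
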